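# A Counting Proof of the Knockout Scaling Law for Test-Time Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chen, Pan, Li, Ding and Zhou, which states that a knockout tournament among solutions sampled from a large language model (LLM) fails with exponentially small probability. The proof is one union bound over strings of votes. It uses no concentration inequality, no induction and no tournament tree, and it gives a slightly stronger bound. We also treat their two companion theorems. For the power law, the AM–GM inequality replaces a two-phase analysis, gives the exact exponent, and repairs a small rounding error in the original statement. For the league-style algorithm, we give a self-contained, one-sided version of the original argument.

## 1 Introduction

An LLM that answers a question unreliably may still be a useful judge of two competing answers. One can then improve reliability by sampling many answers and letting them compete [2, 5]. Chen, Pan, Li, Ding and Zhou [2] proved a guarantee for this approach. Suppose that a sample is correct with probability at least $p_{\rm gen}>0$, and that a comparison prefers a correct answer to an incorrect one with probability at least $p_{\rm comp}>1/2$. Their main theorem [2, Theorem 2.3] says that a knockout tournament with $N$ samples and $K$ comparisons per match satisfies

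$$
\mathbb P(\text{failure})\le(1-p_{\rm gen})^N+\lceil\log_2N\rceil\, e^{-2K(p_{\rm comp}-1/2)^2}. \tag{1}
$$

**Goal of this work.** We want a proof of (1) with as few steps as possible. It should cover all $N$ and $K$, keep the hypotheses and constants, and quote no tail bound.

**Limitations of existing proofs.** The proof in [2] first applies Hoeffding's inequality to a single match. It then conditions on the presence of a correct sample and traces the path from that sample to the root of the tournament tree. An induction along the path and two union bounds finish the argument. The analyses of noisy tournaments discussed in Section 4 have the same two layers: a tail bound for one match, and an argument that carries it through the rounds.

**Main contributions.** Our main result (Theorem 2.3) is proved by a single count. If a run samples a correct solution and still fails, then in some round the first match between a correct and an incorrect candidate goes the wrong way. There are at most $\lceil\log_2N\rceil2^K$ choices for that round and that match's string of votes. Each choice has probability at most $(p_{\rm comp}(1-p_{\rm comp}))^{K/2}$. Multiplying these two numbers gives (1).

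We also prove the power law for fixed $K$ without dividing the tournament into phases (Theorem 2.4), and we include the league bound (Theorem 3.3). The three proofs are independent of each other. Each theorem carries the number of its counterpart in [2].

## 2 The knockout-style algorithm

Fix an input problem and integers $N,K\ge1$. Every solution is either correct or incorrect. The algorithm of [2] has two stages.

1. *Generation.* Draw $N$ independent candidates from a distribution $\mathcal M_{\rm gen}$.
2. *Aggregation.* In each round, pair the surviving candidates at random, with one bye if their number is odd. Each pair $(y,y')$ plays a *match* consisting of $K$ fresh independent votes from a distribution $\mathcal M_{\rm comp}(y,y')$. The majority choice survives, and a fair coin settles a tie. The last survivor is the output.

**Formal notations.** The number of rounds is $L=\lceil\log_2N\rceil$. The matches of a round are listed in some order before its votes are drawn. *Failure* is the event that the output is incorrect.

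### 2.1 Analysis of success probability

We use the hypothesis of [2] unchanged.

**Assumption 2.1.** A sample from $\mathcal M_{\rm gen}$ is correct with probability at least $p_{\rm gen}>0$. Whenever exactly one of $y,y'$ is correct, a vote from $\mathcal M_{\rm comp}(y,y')$ favors the correct one with probability at least $p_{\rm comp}>1/2$.

**Definition 2.2.** A match is *mixed* if exactly one of its candidates is correct. Its *record* is the string in $\{0,1\}^K$ whose ones mark the votes for the correct candidate. A string is *bad* if it has at most $K/2$ ones.

The correct candidate can lose a mixed match only if the record is bad.

**Growing both $N$ and $K$.** Counting bad records gives the main theorem.

**Theorem 2.3.** *Under Assumption 2.1, for all $N,K\ge1$,*

$$
\mathbb P(\text{failure})\le(1-p_{\rm gen})^N+\lceil\log_2N\rceil\,\bigl(4p_{\rm comp}(1-p_{\rm comp})\bigr)^{K/2}.
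$$

*In particular, (1) holds.*

The proof is in Appendix A.1. The second term here vanishes for a perfect judge, whereas the one in (1) does not. The proof also allows an adversary who sees the candidates and all earlier votes to choose each round's pairing.

**Growing $N$ with $K$ fixed.** Let $p_{{\rm comp},K}$ be the probability that a majority of $K$ independent votes, each right with probability $p_{\rm comp}$, is right, with ties settled by a fair coin. This is strictly increasing in $p_{\rm comp}$ and equals $1/2$ at $p_{\rm comp}=1/2$. Hence the correct candidate wins any mixed match with probability at least $1/2+\gamma$, where

$$
\gamma=p_{{\rm comp},K}-\tfrac12\in(0,\tfrac12].
$$

For $0<\delta<1/2$, put

$$
A=\frac{\log\max\{1/(2p_{\rm gen}),1\}}{\log(1+\gamma)},\qquad
B=\frac{\log(1/(2\delta))}{-\log(1-\gamma)}.
$$

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $N=2^L$ with $L\ge1$. The probability $p_i$ that a given survivor of $i$ rounds is correct satisfies $p_{i+1}\ge p_i+2\gamma p_i(1-p_i)$. Moreover:*

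*(a) $\mathbb P(\text{failure})\le(1-p_{\rm gen})\bigl(p_{\rm gen}^{-1/L}-2\gamma\bigr)^L$.*

*(b) $\mathbb P(\text{failure})\le\delta$ whenever $L\ge A+\max\{B,1\}$.*

The proof is in Appendix A.2. In each round, the factor multiplying the success probability exceeds the factor multiplying the failure probability by at least $2\gamma$. The geometric means of these factors inherit that gap.

Part (a) gives decay of order $N^{\log_2(1-2\gamma)}$ when $\gamma<1/2$, compared with $N^{\log_2(1-\gamma)}$ in [2]. Remark A.1 shows that the new exponent cannot be improved.

**Remark 2.5.** The condition printed in [2, Theorem 2.4] is $L\ge A+B$. It coincides with (b) when $B\ge1$, and in particular for every $\delta\le1/4$. When $B<1$, it can be insufficient (Example B.1). Each phase of the original proof needs a whole number of rounds, so that proof establishes sufficiency of $L\ge\lceil A\rceil+\lceil B\rceil$. Part (b) implies this for all parameters.

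## 3 The league-style algorithm

**The algorithm.** The second algorithm of [2] draws $N\ge2$ independent candidates $y_1,\dots,y_N$ from $\mathcal M_{\rm gen}$. Each $y_i$ meets $K$ opponents, sampled uniformly with replacement from the other candidates. A meeting with $y_j$ produces a fresh response $r\sim\mathcal M_{\rm comp}(y_i,y_j)$ and a score $\phi(r,y_i,y_j)\in[0,1]$. The output is a candidate whose mean score $\hat\mu_i$ is largest.

**Analysis of success probability.** Write $\mu_y$ for the expected score of $y$ against a fresh sample from $\mathcal M_{\rm gen}$. The hypothesis of [2] can be stated using a separating threshold.

**Assumption 3.1.** There is a set of correct solutions, called *strong*, which has probability at least $p_{\rm cs}>0$ under $\mathcal M_{\rm gen}$. There are numbers $\theta$ and $\Delta>0$ such that $\mu_y\ge\theta+\Delta/2$ for every strong $y$, and $\mu_y\le\theta-\Delta/2$ for every incorrect $y$.

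**Definition 3.2.** Candidate $i$ is *misplaced* if it is strong and $\hat\mu_i\le\theta$, or if it is incorrect and $\hat\mu_i\ge\theta$.

**Theorem 3.3.** *Under Assumption 3.1, with $m=\min\{K,N-1\}$,*

$$
\mathbb P(\text{failure})\le(1-p_{\rm cs})^N+Ne^{-m\Delta^2/8}.
$$

The proof is in Appendix A.3. This implies [2, Theorem 3.3], in which the last term is replaced by $2Ne^{-K\Delta^2/8}+2Ne^{-(N-1)\Delta^2/8}$.

## 4 Related works

The algorithms, the assumptions and the original theorems are due to Chen et al. [2], who note a similar knockout analysis in [9]. Tournaments with repeated noisy comparisons were studied by Feige, Raghavan, Peleg and Upfal [4]. Charging one potentially harmful match to each round is standard in this area; see Falahatgar et al. [3] and Zhu et al. [12]. Leucci and Liu [8] analyze a tournament of independently sampled elements by induction on its size.

The bound on the probability of a bad string is also classical. It underlies the Bhattacharyya bound for a repetition code, and Sipser uses it to prove the amplification lemma [11, Section 10.2]. Bounding a failure probability by counting descriptions of failure is the theme of [10]. Our proof of Theorem 2.3 combines these familiar ideas by counting rounds and strings together.

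The recursion in Theorem 2.4 comes from [2], and the constant gap that we exploit has a counterpart in the two-solution calculation of [2, Example C.1]. The AM–GM step is the usual proof that the geometric mean is superadditive [6, Chapter II], a fact also called Mahler's inequality. We have not seen it applied to this recursion. Theorem 3.3 uses the decomposition of [2] together with the standard exponential-moment method [1, 7].

## 5 Limitations and future work

The original proof of (1) was already short. Our simplification removes its appeal to Hoeffding's inequality and its induction on the tree, and it involves no new general technique. The league proof is a streamlined form of the original and rests on the same idea.

All three results need independent votes and a uniform margin between correct and incorrect solutions, in the sense of Assumption 2.1 or 3.1. It would be useful to have equally short arguments for a judge that is systematically wrong on a small fraction of solutions.

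## Structure of the appendix

Appendix A proves the three theorems. Appendix B gives the example mentioned in Remark 2.5.

## A Proofs of main theorems

### A.1 Proof of Theorem 2.3

For a round $t$ and a bad string $v$, let $E_{t,v}$ be the event that round $t$ has a mixed match and the first one has record $v$.

Suppose that some initial candidate is correct but the output is not. In the round that eliminates the last correct candidates, each of them loses to an incorrect one. So some $E_{t,v}$ occurs.

Given everything that precedes a mixed match, its votes are independent, and each is right with the same probability $\mu\ge p_{\rm comp}>1/2$. A string with $j\le K/2$ ones therefore has probability

$$
\mu^j(1-\mu)^{K-j}\le\bigl(\mu(1-\mu)\bigr)^{K/2}\le c^{K/2},\qquad c=p_{\rm comp}(1-p_{\rm comp}).
$$

There are at most $L2^K$ events $E_{t,v}$, so

$$
\mathbb P(\text{failure})\le\mathbb P(\text{no initial candidate is correct})+\sum_{t,v}\mathbb P(E_{t,v})\le(1-p_{\rm gen})^N+L(4c)^{K/2}.
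$$

Finally, $4c=1-4(p_{\rm comp}-\frac12)^2\le e^{-4(p_{\rm comp}-1/2)^2}$, which gives (1). ∎

### A.2 Proof of Theorem 2.4

The random pairings ignore the candidates and the votes, so we may fix the bracket in advance. The two entrants to any match are then independent and identically distributed. With $f_i=1-p_i$, we get $p_{i+1}\ge p_i^2+2p_if_i(\frac12+\gamma)$. Equivalently,

$$
p_{i+1}\ge p_i(1+2\gamma f_i),\qquad f_{i+1}\le f_i(1-2\gamma p_i). \tag{2}
$$

The failure probability is $f_L$. We may assume that $f_L>0$, and then every $p_i$ and $f_i$ is positive.

By (2), the ratios $a_i=p_{i+1}/p_i$ and $b_i=f_{i+1}/f_i$ satisfy $a_i\ge b_i+2\gamma$. Let $a$ and $b$ be their geometric means over $0\le i<L$. By AM–GM,

$$
\frac ba+\frac{2\gamma}a\le\frac1L\sum_{i=0}^{L-1}\Bigl(\frac{b_i}{a_i}+\frac{2\gamma}{a_i}\Bigr)\le1,
$$

so $a-b\ge2\gamma$. The products defining $a$ and $b$ telescope. Thus, for $p=p_0$ and hence for every $0<p\le p_0$,

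$$
\Bigl(\frac{p_L}{p}\Bigr)^{1/L}-\Bigl(\frac{f_L}{1-p}\Bigr)^{1/L}\ge2\gamma. \tag{3}
$$

For (a), take $p=p_{\rm gen}$ and use $p_L\le1$.

For (b), take $p=\min\{p_{\rm gen},\frac12\}=\frac12(1+\gamma)^{-A}$ and $s=L-A\ge\max\{B,1\}$. Suppose that $f_L>\delta$, so that $2f_L>(1-\gamma)^B\ge(1-\gamma)^s$. Then

$$
\frac{p_L}{p}<\bigl(2-(1-\gamma)^s\bigr)(1+\gamma)^A\le(1+\gamma)^L,
$$

because $(1-\gamma)^s+(1+\gamma)^s\ge2$ for $s\ge1$. Since $4p(1-p)\le1$, we also have

$$
\frac{f_L}{1-p}\ge4pf_L>\frac{(1-\gamma)^s}{(1+\gamma)^A}\ge(1-\gamma)^L.
$$

These two inequalities contradict (3). ∎

**Remark A.1.** Suppose that $\rho=1-2\gamma>0$ and $p=p_{\rm gen}<1$. Bernoulli's inequality gives

$$
p^{-1/L}-2\gamma=\rho\Bigl(1+\frac{p^{-1/L}-1}{\rho}\Bigr)\le\rho\,p^{-1/(\rho L)}.
$$

So (a) implies $f_L\le(1-p)\,p^{-1/\rho}\rho^L$. If both bounds in Assumption 2.1 hold with equality, then so does (2), and $f_L\ge(1-p)\rho^L$. The worst-case failure probability therefore has exact order $\rho^L=N^{\log_2(1-2\gamma)}$.

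### A.3 Proof of Theorem 3.3

We may assume that an incorrect solution exists, so $\Delta\le1$. If some candidate is strong and none is misplaced, then a strong candidate outscores every incorrect one and the output is correct. The probability that no candidate is strong is at most $(1-p_{\rm cs})^N$. It therefore suffices to show that each candidate is misplaced with probability at most $e^{-m\Delta^2/8}$.

Condition on $y_i$ and put $\mu=\mu_{y_i}$. For $j\ne i$, let $w_j$ be the expected score of $y_i$ against $y_j$, given both candidates. Let $\bar w$ be the average of the $w_j$, and let $\phi_1,\dots,\phi_K$ be the scores of $y_i$. Then

$$
\hat\mu_i-\mu=\sum_{j\ne i}\frac{w_j-\mu}{N-1}+\sum_{k=1}^K\frac{\phi_k-\bar w}{K}.
$$

Reveal the other candidates one at a time, and then the $K$ opponent–response pairs one at a time. Given the past, each summand has mean zero and absolute value at most $1/m$. Its conditional variance is at most $1/(4(N-1)^2)$ in the first sum and $1/(4K^2)$ in the second. These variance bounds add up to at most $1/(2m)$.

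For $|z|\le1$ we have $e^z\le1+z+z^2$. Taking successive conditional expectations gives

$$
\mathbb E\bigl[e^{\lambda(\hat\mu_i-\mu)}\mid y_i\bigr]\le e^{\lambda^2/(2m)}\qquad\text{for }|\lambda|\le m.
$$

Misplacement requires $\hat\mu_i$ to deviate from $\mu$ by at least $\Delta/2$, in a direction determined by $y_i$. Take $\lambda=\pm m\Delta/2$, with the sign of that direction. Markov's inequality bounds the probability by $e^{m\Delta^2/8-m\Delta^2/4}=e^{-m\Delta^2/8}$. ∎

## B An example concerning the power-law threshold

**Example B.1.** Let a sample be correct with probability exactly $p_{\rm gen}=0.48$, and let $p_{\rm comp}=1$, so that $\gamma=1/2$. Take $N=2$ and $\delta=0.27$. Then

$$
A=\frac{\log(25/24)}{\log(3/2)}<0.101,\qquad B=\log_2\frac{50}{27}<0.889,
$$

so $\log_2N=1>A+B$. The algorithm fails exactly when both samples are incorrect, which has probability $0.52^2=0.2704>\delta$. Hence the condition $\log_2N\ge A+B$ is not sufficient for every $\delta<1/2$. This does not affect the power-law conclusion of [2] or the bound (1).
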